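\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,graphicx}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Gaussian Width Bounds for Private Stochastic Convex Optimization without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Differentially Private Stochastic Convex Optimization (DP-SCO) over a compact convex set $\C\subset\R^d$ with diameter $M$ and Gaussian width $G_\C$. Su, Zhao and Wang obtained excess population risk $O\big(LM/\sqrt n+LG_\C\sqrt{\log(1/\delta)}/(n\epsilon)\big)$ for smooth losses, provided $n$ is large relative to the dimension and the Hessian rank. (1) We attain this rate for all convex $L$-Lipschitz losses and all $n$ and $d$, using a first-order method and losing no logarithmic factor. (2) We prove lower bounds for each individual set. Under concentrated DP they determine the minimax risk up to one logarithm for all parameters, and up to a universal constant for sufficiently large samples. (3) For smooth strongly convex losses we replace $G_\C^2$ by a parameter that can be smaller by a factor of order $d$. For large $n$ the resulting rate is optimal up to $\log(1/\delta)$ on every symmetric body, which answers a question of Su, Zhao and Wang in that range.
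\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{DMNS} limits what a trained model can reveal about any one record. Its statistical price is well understood for Stochastic Convex Optimization (SCO) over a Euclidean ball. There the optimal excess population risk for Lipschitz losses is of order $1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\epsilon)$, with or without smoothness \cite{BST,BFTT,FKT}.

Many constraint sets are much smaller than a ball, and one hopes to replace $\sqrt d$ by the Gaussian width $G_\C$. For the $\ell_1$ ball this is only $O(\sqrt{\log d})$. Talwar, Thakurta and Zhang \cite{TTZ} began this program for Empirical Risk Minimization (ERM). Su, Zhao and Wang \cite[Theorem 2]{SZW} reached the population risk and proved the bound
\begin{equation}\label{eq:rate}
O\Big(\frac{LM}{\sqrt n}+\frac{LG_\C\sqrt{\log(1/\delta)}}{n\epsilon}\Big).
\end{equation}
They require a twice differentiable, $\beta$-smooth loss, and
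\begin{equation}\label{eq:cond}
n\ge \frac{r^2\beta^2M^2}{\epsilon^2L^2},\qquad n=\Omega\Big(\frac{\sqrt{d\log(1/\delta)}}{\epsilon}\Big),
\end{equation}
where $r$ is the Hessian rank up to a factor of two. This excludes nonsmooth losses and very high dimensions. It is also restrictive for smooth losses. If $r=d$, $\beta=L/M$ and $\log(1/\delta)\le d$, then \eqref{eq:cond} makes even the old $\sqrt d$ term smaller than the statistical error. Moreover, \cite{SZW} gives no lower bound in the convex case and leaves a gap in the strongly convex case. Our contributions are as follows.

\medskip\noindent{\bf 1.} We prove \eqref{eq:rate} for every convex Lipschitz loss, with no smoothness and neither condition in \eqref{eq:cond} (Theorem \ref{th:main}). This is our main result. The algorithm uses $O(n^2)$ subgradients and $O(n^2\log^2n)$ Euclidean projections, and it does not need to know $G_\C$.

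\medskip\noindent{\bf 2.} We show that no smaller parameter can replace $G_\C$ in a bound valid for all $n$ under $\rho$-concentrated DP. For every $\C$, the minimax risk is $\Theta(LM/\sqrt n+LG_\C/(n\sqrt\rho))$ once $n\sqrt\rho\ge e^{O(d)}$. For all parameters we determine it up to a factor $\log(e+n\sqrt\rho)$. We also give a lower bound under $(\epsilon,\delta)$-DP (Theorems \ref{th:lower} and \ref{th:entropy}).

\medskip\noindent{\bf 3.} For strongly convex losses we remove the smoothness and sample size conditions from \cite[Theorem 4]{SZW} (Theorem \ref{th:growth}). When those conditions do hold, we improve $G_\C^2$ to $T_\C$, the largest sum of squared semi-axes of an ellipsoid inside $\C$, and we prove a corresponding lower bound (Theorems \ref{th:sc} and \ref{th:sclower}).

\medskip\noindent The same first-order method applies to unconstrained problems in $\ell_p^d$ (Theorem \ref{th:lp}).

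\section{Related Work}
We discuss only the closest results. Table \ref{tab} compares the upper bounds.

\medskip\noindent{\bf DP-SCO/DP-ERM with Gaussian width.} For nonsmooth losses, \cite[Theorem 3.2]{TTZ} bounds the excess \emph{empirical} risk by $O(LG_Q\sqrt{\max_\C\Psi}\log(n/\delta)/(n\epsilon))$. Here $Q$ is a symmetric body and $\Psi$ is a potential that must be $1$-strongly convex in the norm of $Q$. On the $\ell_1$ ball this gives $\log d\cdot\log(n/\delta)$ where \eqref{eq:rate} has $\sqrt{\log d\cdot\log(1/\delta)}$. The population bounds of \cite{SZW} use objective perturbation \cite{CMS,KST,BFTT}. Later analyses of that mechanism \cite{RKW,WA} still need smoothness, and they obtain dimension-free privacy from generalized linear structure. We know of no earlier proof of \eqref{eq:rate} for general Lipschitz losses. Kattis and Nikolov \cite{KN} proved Gaussian width lower bounds for mean estimation, losing a factor $\log^2d$. The strongly convex lower bound of \cite{SZW} is derived from theirs.

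\medskip\noindent{\bf DP-SCO in $\ell_p^d$ space.} First-order methods for bounded sets were given in \cite{AFKT,BGN}. Gopi et al.\ \cite{GLLST} removed logarithmic factors by sampling from a regularized exponential mechanism. Gu, Shi and Tian \cite{GST} improve the sampler, and note that the known first-order methods lose at least logarithmic factors in the risk.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{\begin{tabular}{|l|l|l|l|}
\hline
Method & Assumptions besides Lipschitz & Convex & Strongly convex\\ \hline
\cite{FKT} & none & $\sqrt d/m$ & $d/m^2$\\ \hline
\cite{SZW} & smooth, $n$ large & $G_\C/m$ & $G_\C^2/m^2$\\ \hline
{\bf Theorems \ref{th:main}, \ref{th:growth}} & none & $G_\C/m$ & $G_\C^2/m^2$\\ \hline
{\bf Theorem \ref{th:sc}} & smooth, $n$ large & --- & $T_\C/m^2$\\ \hline
\end{tabular}}
\caption{Privacy term of the excess population risk, with $m=n\epsilon/\sqrt{\log(1/\delta)}$. The Lipschitz constant, diameter and strong convexity parameter are omitted.}\label{tab}
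\end{table}

\section{Preliminaries}
Throughout, $Z\sim\mathcal N(0,I_d)$, $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Constants $c,c_1,\dots$ and those hidden in $O,\Omega,\Theta$ are universal.

\begin{definition}[Privacy \cite{DMNS,BS}]
Datasets $S,S'\in\mathcal X^n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors and all events $E$. It is $\rho$-zCDP (zero-concentrated DP) if, for all neighbors and all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $\alpha\rho$.
\end{definition}

\begin{lemma}[\cite{BS}]\label{le:zcdp}
(a) Adding $\tau Z$ to a query of $\ell_2$-sensitivity $b$ is $b^2/(2\tau^2)$-zCDP. For each fixed pair of neighbors, these costs add under adaptive composition and do not increase under post-processing.
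(b) If $\rho=\epsilon^2/(9\log(1/\delta))$, then $\rho$-zCDP implies $(\epsilon,\delta)$-DP.
(c) Under $\rho$-zCDP, $\sqrt{\log(1/\Pr[\mathcal A(S)\in E])}$ changes by at most $\sqrt\rho$ between neighbors.
\end{lemma}
For (c), H\"older's inequality relates the two probabilities by $p\le(e^{\alpha\rho}p')^{1-1/\alpha}$, and one optimizes over $\alpha$.

\begin{definition}[DP-SCO]
Let $\C\subseteq\R^d$ be closed and convex, and let each $\ell(\cdot,x)$ be convex on $\C$. Given $S\sim P^n$, a private algorithm outputs $\hat\theta\in\C$. Its excess population risk is $\E\cL(\hat\theta)-\cL(\theta^*)$, where $\cL(\theta)=\E_{x\sim P}\ell(\theta,x)$ and $\theta^*$ minimizes $\cL$ on $\C$. The empirical risk is $\hL(\theta,S)=|S|^{-1}\sum_{x\in S}\ell(\theta,x)$.
\end{definition}

\begin{definition}[Gaussian width and Minkowski norm]
For compact $\C$ with Euclidean diameter $M>0$, let $h_\C(v)=\max_{u\in\C}\ip vu$ and $G_\C=\E h_\C(Z)$. A symmetric body is a compact convex set $\C=-\C$ with nonempty interior. It is the unit ball of a norm $\|\cdot\|_\C$, whose dual norm is $h_\C$. We write $\C_{\min}$ for its Euclidean inradius.
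\end{definition}
Comparing $\C$ with a longest segment inside it gives $M\le\sqrt{2\pi}\,G_\C$. We write $\iota_\C$ for the function that is $0$ on $\C$ and $+\infty$ elsewhere, and $f^*(y)=\sup_u\{\ip yu-f(u)\}$.

\begin{lemma}[Duality \cite{KSST}]\label{le:dual}
A closed proper convex $f$ is $\lambda$-strongly convex with respect to $\|\cdot\|$ if and only if $f^*$ is finite and differentiable, and
\[f^*(y+v)\le f^*(y)+\ip{\nabla f^*(y)}v+\|v\|_*^2/(2\lambda)\quad\text{for all }y,v.\]
In that case $\nabla f^*(y)$ is the maximizer defining $f^*(y)$, and it is $1/\lambda$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$.
\end{lemma}

\begin{lemma}[Stability \cite{BE}]\label{le:stab}
Let the loss be $L$-Lipschitz, and let $V$ be a fixed closed proper convex function with domain in $\C$. Suppose $\hL(\cdot,S)+V$ is $\lambda$-strongly convex in the same norm for every $S$, with minimizer $u_S$. Then $\E[\cL(u_S)-\hL(u_S,S)]\le2L^2/(\lambda|S|)$.
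\end{lemma}
Indeed, adding the growth inequalities at the minimizers for two neighbors gives $\|u_S-u_{S'}\|\le2L/(\lambda|S|)$. Exchanging one record with an independent copy then gives the bound.

\begin{lemma}[Talagrand's comparison theorem {\cite{Tal}, \cite[Section 8.6]{Ver}}]\label{le:tal}
Let $\C\ni0$ be compact. If a random vector $Y$ satisfies $\Pr[\ip Yv>u]\le e^{1-u^2/4}$ for all unit vectors $v$ and all $u>0$, then $\E h_\C(Y)=O(G_\C)$.
\end{lemma}
The usual statement is for centered $Y$. Since $h_\C\ge0$, multiplying $Y$ by an independent sign reduces to that case.

\section{DP-SCO in Euclidean Space}\label{sec:euc}
\subsection{General Convex Case}
The two existing approaches meet different obstacles. The privacy proof of objective perturbation must control a Jacobian determinant, and this is where smoothness and rank enter. Noisy mirror descent has no such term. However, its usual analysis charges each noise vector its squared dual norm, so it needs a norm and a strongly convex potential that both fit $\C$.

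We build the potential from the noise distribution instead. Given a regularizer $R$, let
\begin{equation}\label{eq:phi}
W=\E R^*(2sZ),\qquad \Phi(y)=\E R^*(y+sZ)-W.
\end{equation}
Gaussian privacy noise merges with the Gaussian already inside $\Phi$, and the variances add. We show that a slight increase in the regularization weight cancels this effect (Lemma \ref{le:noise}). The total price of all the noise is then $O(W)$. When $R\ge\iota_\C$ we have $W\le2sG_\C$.

To reach the population risk we run phases on disjoint batches, each regularized toward the output of the previous one. The regularizer is the Bregman divergence of $\Phi^*$. With this choice the noise costs of the phases decay geometrically, so no logarithm appears.

The building blocks are known. Gaussian smoothing of a conjugate is the potential behind Follow the Perturbed Leader \cite{ALST}. The inner loop is regularized dual averaging \cite{Xiao}. The phases follow the localization method of \cite{FKT} and its mirror descent version \cite{AFKT}. Our contribution is the use of this potential to absorb privacy noise, and the analysis that carries it through the phases. We state the method for a general norm, which Section \ref{sec:lp} needs.

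\begin{assumption}\label{as:1}
Each $\ell(\cdot,x)$ is convex on $\C$, with subgradients satisfying $\|\nabla\ell(\theta,x)\|_*\le L$ and $\|\nabla\ell(\theta,x)\|_2\le L_2$. The regularizer $R$ is closed, proper and $\lambda$-strongly convex with respect to $\|\cdot\|$, and its domain lies in $\C$.
\end{assumption}
In the Euclidean case $L_2=L$. Every convex $L$-Lipschitz function on $\C$ has such subgradients, because it extends to a convex $L$-Lipschitz function on $\R^d$.

\begin{algorithm}[h]
\caption{Localized Dual Averaging with a Smoothed Potential}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} dataset $S$, regularizer $R$, privacy parameter $\rho$.
\State Set $k=\lfloor\log_2n\rfloor$ and $s=40L_2/(n\sqrt\rho)$, and define $\Phi$ by \eqref{eq:phi}.
\State Let $\mathcal O(y)\in\C$ be a data-independent estimator, using fresh randomness, with $\E\|\mathcal O(y)-\nabla\Phi(y)\|\le\zeta:=L/(\lambda nk)$.
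\State Take disjoint batches $S_1,\dots,S_k$ of sizes $n_i=\lfloor2^{-i}n\rfloor$. Set $(w,\gamma)=(0,1)$.
\For{$i=1,\dots,k$}
\State $w_i=w$, \ $\Lambda_i=2\cdot8^{i-1}$, \ $\eta_i=7/n_i$, \ $\nu_i=2^{-i}/n_i$, \ $\tau_i=2^{i-1}s/\sqrt{n_i}$.
\For{$t=1,\dots,n_i$}
\State $(w',\gamma')=(w+\eta_iw_i,\ \gamma+\eta_i\Lambda_i)$.
\State $\tilde\theta=\mathcal O(w'/\gamma')$ and $g=n_i^{-1}\sum_{x\in S_i}\nabla\ell(\tilde\theta,x)$.
\State $(w,\gamma)\gets(w'-\eta_ig+\tau_iZ,\ \gamma'+\nu_i)$ with a fresh $Z$.
\EndFor
\EndFor
\State \Return $\hat\theta=\mathcal O(w/\gamma)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:priv}
Under Assumption \ref{as:1}, Algorithm \ref{alg} is $\rho$-zCDP.
\end{theorem}

\begin{theorem}\label{th:oracle}
Under Assumption \ref{as:1}, the output of Algorithm \ref{alg} satisfies, for every $u\in\C$,
\[\E\cL(\hat\theta)\le\cL(u)+2R(u)+2\,\E R^*\Big(\frac{80L_2}{n\sqrt\rho}Z\Big)+\frac{152L^2}{\lambda n}.\]
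\end{theorem}

\begin{theorem}[Main result]\label{th:main}
Let $\C$ be compact and convex, and let the loss be convex and $L$-Lipschitz with respect to $\|\cdot\|_2$. Fix $\theta_0\in\C$ and take $R=\frac\lambda2\|\cdot-\theta_0\|_2^2+\iota_\C$ with $\lambda=L/(M\sqrt n)$. For all $n\ge2$, $d\ge1$ and $\rho>0$,
\[\E\cL(\hat\theta)-\cL(\theta^*)\le\frac{153LM}{\sqrt n}+\frac{160LG_\C}{n\sqrt\rho}.\]
In particular, $\rho=\epsilon^2/(9\log(1/\delta))$ gives an $(\epsilon,\delta)$-DP algorithm with risk \eqref{eq:rate}. It can be run with at most $n^2$ subgradient evaluations and $n^2\log_2^2n$ projections onto $\C$.
\end{theorem}

\begin{remark}
On the unit $\ell_1$ ball the risk is $O(L/\sqrt n+L\sqrt{\log(2d)\log(1/\delta)}/(n\epsilon))$ for every convex loss that is $L$-Lipschitz in $\ell_2$. This is informative even when $d$ is exponential in $n$, whereas \eqref{eq:cond} requires $d=O(n^2)$.
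\end{remark}

We next ask whether some set $\C$ admits a better rate. Let $\mathcal R_\rho$ and $\mathcal R_{\epsilon,\delta}$ be the minimax excess population risks on $\C$ under the two privacy notions, for the worst convex loss that is $L$-Lipschitz in $\ell_2$.

\begin{theorem}\label{th:lower}
There is a universal constant $c$ such that the following hold.

(a) For every compact convex $\C$, if $\rho\le1$ and $n\sqrt\rho\ge e^{cd}$, then
\[\mathcal R_\rho=\Theta\Big(\frac{LM}{\sqrt n}+\frac{LG_\C}{n\sqrt\rho}\Big).\]

(b) For every symmetric body $\C$, if $\delta\le\epsilon$ and $n\epsilon\ge cd\log(2d)$, then
\[\mathcal R_{\epsilon,\delta}=\Omega\Big(\frac{LM}{\sqrt n}+\frac{LG_\C}{n\epsilon\log(2d)}\Big).\]
\end{theorem}

Some condition on $n$ is necessary, since the risk never exceeds $LM$. In the ranges above, the privacy term dominates only at high privacy. The next result has no restriction on the parameters. Its upper bound comes from running Algorithm \ref{alg} on the convex hull of a net.

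\begin{theorem}\label{th:entropy}
Let $\C$ be compact and convex, and let $N(r)$ be the largest number of points of $\C$ at pairwise distance at least $r$. Put $m=n\sqrt\rho$ and $\alpha=\sup_{r>0}r\min\{1,\sqrt{\log N(r)}/m\}$. Then
\[\Omega\big(LM/\sqrt n+L\alpha\big)\le\mathcal R_\rho\le O\big(LM/\sqrt n+L\alpha\log(e+m)\big).\]
\end{theorem}
We do not know whether Theorem \ref{th:lower}(a) already holds for $n\sqrt\rho\ge\mathrm{poly}(d)$.

\subsection{Strongly Convex Case}
In this part $\C$ is a symmetric body and, as in \cite{SZW}, curvature is measured in $\|\cdot\|_\C$. Restarting Algorithm \ref{alg} on batches of doubling size, as in \cite{FKT}, gives the rate of \cite[Theorem 4]{SZW} under weaker hypotheses.

\begin{theorem}\label{th:growth}
Let the loss be convex and $L$-Lipschitz in $\ell_2$, and suppose $\cL(\theta)-\cL(\theta^*)\ge\frac\Delta2\|\theta-\theta^*\|_\C^2$ on $\C$. For all $n$ and $\rho$ there is a $\rho$-zCDP algorithm with excess population risk
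\[O\Big(\frac{L^2M^2}{\Delta n}+\frac{L^2G_\C^2}{\Delta n^2\rho}\Big).\]
\end{theorem}

For $L=M=1$ and $\Delta=\C_{\min}^2$, the upper and lower bounds in \cite{SZW} differ by $\tilde O(\C_{\min}^{-2})$, and closing this gap is posed there as an open problem. It turns out that $G_\C^2$ is not the right parameter. Define
\[\mathcal E_\C=\{A\succeq0:\ \ip v{Av}\le h_\C(v)^2\text{ for all }v\},\qquad T_\C=\max_{A\in\mathcal E_\C}\tr A.\]
Thus $A\in\mathcal E_\C$ means that $A^{1/2}$ maps the Euclidean unit ball into $\C$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:second}
T_\C\le\E h_\C(Z)^2\le G_\C^2+M^2/4\le3G_\C^2.
\end{equation}

\begin{assumption}\label{as:2}
On $\C$, each $\ell(\cdot,x)$ is differentiable, $L$-Lipschitz and $\beta$-smooth in $\ell_2$, and $\Delta$-strongly convex in $\|\cdot\|_\C$.
\end{assumption}

\begin{theorem}\label{th:sc}
Suppose Assumption \ref{as:2} holds and $n\ge28d\beta M^2/(\Delta\epsilon)$. Let $\sigma=10L\sqrt{\log(2/\delta)}/(n\epsilon)$. Then $\hat\theta=\arg\min_{\theta\in\C}\{\hL(\theta,S)-\sigma\ip Z\theta\}$ is $(\epsilon,\delta)$-DP, and
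\[\E\cL(\hat\theta)-\cL(\theta^*)\le\frac{2L^2M^2}{\Delta n}+\frac{100L^2T_\C\log(2/\delta)}{\Delta n^2\epsilon^2}.\]
\end{theorem}

\begin{theorem}\label{th:sclower}
Let $\Delta\le L\C_{\min}^2/M$, $\beta\ge2\Delta/\C_{\min}^2$, $\delta\le\epsilon$, and
$n\ge\max\{d/\epsilon,\ L\sqrt{T_\C}/(\Delta\epsilon),\ L^2M^2/\Delta^2\}$. There is a loss satisfying Assumption \ref{as:2} for which every $(\epsilon,\delta)$-DP algorithm has, on some distribution, excess population risk
\[\Omega\Big(\frac{L^2M^2}{\Delta n}+\frac{L^2T_\C}{\Delta n^2\epsilon^2}\Big).\]
\end{theorem}

\begin{remark}
The mechanism in Theorem \ref{th:sc} is classical objective perturbation with an exact minimizer. Its condition on $n$ follows, up to a constant, from those of \cite[Theorem 4]{SZW}: take the geometric mean of $n=\Omega(L^2M^2/\Delta^2)$ and $n=\Omega(M^2r^2\beta^2/(L\epsilon)^2)$, where $r=d$ by strong convexity. Theorem \ref{th:sclower} includes the parameters of the open problem, so for large $n$ only a factor $\log(2/\delta)$ remains. For the cube $[-1,1]^d$ we have $T_\C=d$ and $G_\C^2=2d^2/\pi$, so the privacy term of \cite{SZW} improves by a factor of order $d$. We leave open whether $T_\C$ is attainable without smoothness.
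\end{remark}

\section{DP-SCO in $\ell_p^d$ Space}\label{sec:lp}
Theorem \ref{th:oracle} does not require $\C$ to be bounded, so it also covers the unconstrained problem.

\begin{theorem}\label{th:lp}
Let $1\le p\le2$ and $\kappa=\min\{1/(p-1),\log(ed)\}$. Let the loss be convex and $L$-Lipschitz in $\ell_p$ on a closed convex set $\C$, possibly $\R^d$. For each $B>0$ there is an $(\epsilon,\delta)$-DP instance of Algorithm \ref{alg} such that, for all $u\in\C$,
\[\E\cL(\hat\theta)-\cL(u)\le O\bigg(L\sqrt\kappa\Big(B+\frac{\|u\|_p^2}B\Big)\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big)\bigg).\]
\end{theorem}

\begin{remark}
For $1<p<2$ and smooth losses, \cite[Theorem 7]{SZW} gives $\tilde O(\kappa^{4/5}(\sqrt d/(n\epsilon))^{2/5})$. On a set of radius $B$, our rate equals the one obtained by sampling in \cite{GLLST}. The new point is that it is attained from subgradients with no logarithmic loss.
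\end{remark}

\appendix
\section{Omitted Proofs in Section \ref{sec:euc}}
\subsection{Proof of Theorem \ref{th:priv}}
\begin{proof}
Note that $\sum_in_i<n$ and $n_i\ge2^{-i-1}n$. Fix neighbors that differ in batch $S_i$. Given the earlier iterates, only the $n_i$ noisy updates of phase $i$ depend on the changed record. In each of them, $\eta_ig$ has sensitivity $14L_2/n_i^2$. By Lemma \ref{le:zcdp}(a) the total cost is
\[n_i\frac{(14L_2/n_i^2)^2}{2\tau_i^2}=\frac{98L_2^2}{4^{i-1}n_i^2s^2}\le\frac{1568L_2^2}{n^2s^2}\le\rho.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}
Let $\psi=\Phi^*$. Averaging preserves the smoothness inequality of Lemma \ref{le:dual}, so $\psi$ is $\lambda$-strongly convex. Since $\nabla\Phi(y)=\E\nabla R^*(y+sZ)\in\C$ and $\C$ is closed and convex, the domain of $\psi$ lies in $\C$.

The function $v\mapsto\E R^*(y+vZ)$ is convex and even, hence nondecreasing for $v\ge0$. Therefore $\Phi(0)\le0$ and $\Phi\ge R^*-W$. Taking conjugates,
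\begin{equation}\label{eq:psi}
0\le\psi\le R+W.
\end{equation}
For $\gamma>0$ define
\[H(w,\gamma)=\gamma\Phi(w/\gamma)=\max_u\{\ip wu-\gamma\psi(u)\}.\]
The maximizer is $\nabla\Phi(w/\gamma)$. The following lemma is the key step.

\begin{lemma}\label{le:noise}
If $\nu\ge0$ and $\tau^2\le2s^2\gamma\nu$, then $\E H(w+\tau Z,\gamma+\nu)\le H(w,\gamma)$ for every $w$.
\end{lemma}
\begin{proof}
Merging the two independent Gaussians gives
\[\E H(w+\tau Z,\gamma+\nu)=(\gamma+\nu)\Big[\E R^*\Big(\frac{w+vZ}{\gamma+\nu}\Big)-W\Big],\qquad v^2=\tau^2+s^2(\gamma+\nu)^2.\]
The hypothesis implies $v\le s(\gamma+2\nu)$. By monotonicity we may replace $v$ by this upper bound. Now
\[\frac{w+s(\gamma+2\nu)Z}{\gamma+\nu}=\frac\gamma{\gamma+\nu}\Big(\frac w\gamma+sZ\Big)+\frac\nu{\gamma+\nu}\,(2sZ).\]
By convexity of $R^*$, the expectation is at most $\gamma\E R^*(w/\gamma+sZ)+\nu W-(\gamma+\nu)W=H(w,\gamma)$.
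\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Let $(w_i,\gamma_i)$ be the state at the start of phase $i$, and let $(w_{k+1},\gamma_{k+1})$ be the final state. Phase $i$ increases $\gamma$ by $7\Lambda_i+2^{-i}$. By induction, with $\Lambda_{k+1}=2\cdot8^k$,
\[\gamma_i=\Lambda_i-2^{1-i}\ge8^{i-1}.\]
Define
\begin{align*}
Q(u;w,\gamma)&=\gamma\psi(u)-\ip wu+H(w,\gamma),\\
V_i(u)&=Q(u;w_i,\gamma_i)+2^{1-i}\psi(u)=\Lambda_i\psi(u)-\ip{w_i}u+H(w_i,\gamma_i).
\end{align*}
Let $u_i$ minimize $J_i=\hL(\cdot,S_i)+V_i$. These points are used only in the analysis. Let $u_0=u$ be the comparator, where we may assume $R(u)<\infty$.

\emph{Step 1: one iteration.} Consider an iteration of phase $i$ that starts at $(w,\gamma)$ and ends at $(w^+,\gamma^+)$. Condition on the data and on all earlier iterations, which fixes $u_i$. Put $\theta=\nabla\Phi(w'/\gamma')$. Then
\[H(w',\gamma')=\ip{w'}\theta-\gamma'\psi(\theta)\le H(w,\gamma)+\eta_i\big(\ip{w_i}\theta-\Lambda_i\psi(\theta)\big).\]
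By Lemma \ref{le:dual},
\[H(w'-\eta_ig,\gamma')\le H(w',\gamma')-\eta_i\ip g\theta+\frac{\eta_i^2L^2}{2\lambda8^{i-1}}.\]
Since $\tau_i^2=2s^28^{i-1}\nu_i\le2s^2\gamma'\nu_i$, Lemma \ref{le:noise} gives $\E_ZH(w^+,\gamma^+)\le H(w'-\eta_ig,\gamma')$. The remaining part of $Q$, namely $\gamma\psi(u_i)-\ip w{u_i}$, changes in expectation over $Z$ by
\[(\eta_i\Lambda_i+\nu_i)\psi(u_i)-\eta_i\ip{w_i-g}{u_i}.\]
Adding these estimates,
\[\E_ZQ(u_i;w^+,\gamma^+)-Q(u_i;w,\gamma)\le\eta_i\big[V_i(u_i)-V_i(\theta)+\ip g{u_i-\theta}\big]+\nu_i\psi(u_i)+\frac{\eta_i^2L^2}{2\lambda8^{i-1}}.\]
As $g$ is a subgradient at $\tilde\theta$, we have $\ip g{u_i-\theta}\le\hL(u_i,S_i)-\hL(\theta,S_i)+2L\|\tilde\theta-\theta\|$. So the bracket is at most $J_i(u_i)-J_i(\theta)+2L\|\tilde\theta-\theta\|$. Since $u_i$ minimizes $J_i$, its mean is at most $2L\zeta$.

\emph{Step 2: one phase.} Sum over the $n_i$ iterations and add $2^{-i}\psi(u_i)$ to both sides. Using $n_i\eta_i=7$ and $n_i\nu_i=2^{-i}$, we get
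\begin{equation}\label{eq:phase}
\E V_{i+1}(u_i)\le\E V_i(u_i)+\frac{49L^2}{2\lambda8^{i-1}n_i}+14L\zeta.
\end{equation}
The batch $S_i$ is independent of $(V_i,u_{i-1})$, and $V_i$ is $\lambda\Lambda_i$-strongly convex. Lemma \ref{le:stab} and $J_i(u_i)\le J_i(u_{i-1})$ therefore give
\begin{equation}\label{eq:gen}
\E[\cL(u_i)+V_i(u_i)]\le\E[\cL(u_{i-1})+V_i(u_{i-1})]+\frac{L^2}{\lambda8^{i-1}n_i}.
\end{equation}

\emph{Step 3: all phases.} We have $\sum_i(8^{i-1}n_i)^{-1}\le16/(3n)$. Chaining \eqref{eq:phase} and \eqref{eq:gen} yields
\[\E[\cL(u_k)+V_{k+1}(u_k)]\le\cL(u)+V_1(u)+\frac{(136+14)L^2}{\lambda n}.\]
By \eqref{eq:psi}, $V_1(u)=2\psi(u)+\Phi(0)\le2R(u)+2W$.

Finally let $\bar\theta=\nabla\Phi(w_{k+1}/\gamma_{k+1})$. The function $Q(\cdot;w_{k+1},\gamma_{k+1})$ is $\lambda\gamma_{k+1}$-strongly convex and has minimum $0$ at $\bar\theta$. Since $\psi\ge0$ and $\gamma_{k+1}\ge8^k\ge n$, it follows that $V_{k+1}(u_k)\ge\frac{\lambda n}2\|u_k-\bar\theta\|^2$. Hence
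\[\cL(\bar\theta)\le\cL(u_k)+L\|u_k-\bar\theta\|\le\cL(u_k)+V_{k+1}(u_k)+\frac{L^2}{2\lambda n}.\]
Replacing $\bar\theta$ by $\hat\theta$ costs at most $L\zeta\le L^2/(\lambda n)$ in expectation.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
Here $2R(\theta^*)\le\lambda M^2$ and $R^*\le h_\C$, so Theorem \ref{th:oracle} gives the risk bound. Privacy follows from Theorem \ref{th:priv} and Lemma \ref{le:zcdp}(b).

We have $\nabla\Phi(y)=\E\,\mathrm{Proj}_\C(\theta_0+(y+sZ)/\lambda)$. Let $\mathcal O(y)$ be the average of $nk^2$ independent samples of this projection. It lies in $\C$, and its mean error is at most $M/(k\sqrt n)=\zeta$. The algorithm calls $\mathcal O$ at most $n$ times and evaluates $\sum_in_i^2\le n^2$ subgradients.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
We first record some facts shared by the lower bounds. Given unit vectors $v_1,\dots,v_N$ and $t\in[-1/N,1/N]^N$, let $P_t$ give probability $\frac1{2N}\pm\frac{t_j}2$ to the record $(j,\pm)$. Inside a loss, this record stands for the vector $x=\pm v_j$, whose mean is $\sum_jt_jv_j$.

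An $(\epsilon,\delta)$-DP algorithm with $\delta\le\epsilon$ changes its output law by at most $2\epsilon$ in total variation between neighbors. Since $\mathrm{TV}(P_t,P_{t'})=\|t-t'\|_1/2$, coupling the records gives
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\mathcal A(P_t^n),\mathcal A(P_{t'}^n)\big)\le n\epsilon\|t-t'\|_1.
\end{equation}

Next let $\tau_0=1/(4\sqrt n)$. By Pinsker's inequality, the laws of $n$ independent signs with mean $\tau_0$ and with mean $-\tau_0$ are within total variation $1/2$. Take the loss $-Lx\ip e\theta$, where $x=\pm1$ and $e$ is a unit vector along a diameter of $\C$. The two excess risks of any point sum to $L\tau_0M$. So every algorithm has risk at least $LM/(16\sqrt n)$ under one of the two laws. In view of Theorem \ref{th:main}, only the privacy terms remain to be bounded from below.

\begin{proof}[Proof of (a)]
We give the mean a Gaussian prior and show that its posterior mean is subgaussian with a small constant. Integration by parts against the prior is used as in score attacks \cite{CWZ}. Averaging over distributions with the same mean is in the spirit of the reduction to oblivious mechanisms in \cite{BDKT}.

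Translate so that $0\in\C$. Put $m=n\sqrt\rho\le n$ and $\ell(\theta,x)=-L\ip x\theta$. Let $v_1,\dots,v_d$ be the standard basis and let $v_{d+1},\dots,v_N$ be a $\frac12$-net of the sphere, with $N\le6^d$. Then $\|y\|_2\le2\max_{j>d}\ip y{v_j}$ for all $y$. Let $\omega(p)=p\sqrt{\log(e/p)}$. This function is increasing and concave on $[0,1]$, with values in $[0,1]$.

\emph{Step 1: derivatives of probabilities.} Fix an output event $E$ and let $a(S)=\Pr[\mathcal A(S)\in E]$. If neighbors have probabilities $a\ge a'>0$, Lemma \ref{le:zcdp}(c) gives
\[a-a'\le a\log(a/a')\le a\big(2\sqrt{\rho\log(1/a)}+\rho\big)\le3\sqrt\rho\,\omega(a).\]
If $a'=0$ then also $a=0$. For $\|t\|_\infty\le1/(2N)$ let $p(t)=\E_{S\sim P_t^n}a(S)$. Let $S^\pm$ be $S$ with the same uniformly random entry overwritten by $(j,\pm)$. Then $\partial_jp=\frac n2\E[a(S^+)-a(S^-)]$.

The law of $S^\pm$ has density $K/\E K$ with respect to $P_t^n$, where $K$ counts the records equal to $(j,\pm)$. As $K$ is binomial with mean at least $n/(4N)$, we have $\E|K/\E K-1|\le2\sqrt{N/n}$. By Jensen's inequality,
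\begin{equation}\label{eq:der}
|\partial_jp(t)|\le\tfrac32m\,\E[\omega(a(S^+))+\omega(a(S^-))]\le3m\big(\omega(p(t))+2\sqrt{N/n}\big).
\end{equation}
For general $t\in\R^N$, let $\bar t$ be $t$ clipped coordinatewise to $[-\frac1{2N},\frac1{2N}]$, and set $p(t)=p(\bar t)$. This extension is Lipschitz and satisfies \eqref{eq:der} almost everywhere.

\emph{Step 2: the prior.} Let $\tau>0$ be chosen later. Independently of $Z$, draw $t_j$ for $j>d$ independently and uniformly from $[-\frac1{4N^2},\frac1{4N^2}]$. Set $(t_1,\dots,t_d)=\tau Z-\sum_{j>d}t_jv_j$, so that $\sum_jt_jv_j=\tau Z$. Let $\theta$ be the output on a sample from $P_{\bar t}^n$.

Write $\nabla'$ for the gradient in the first $d$ coordinates. Gaussian integration by parts gives $\E[Z1_{\theta\in E}]=\tau\E\nabla'p(t)$. For $j>d$, the derivative of $p(t)$ in $t_j$ with $Z$ held fixed is $\partial_jp-\ip{\nabla'p}{v_j}$. Its mean has absolute value at most $2N^2$, because $0\le p\le1$ and $t_j$ is uniform on an interval of length $1/(2N^2)$. Combining this with \eqref{eq:der}, Jensen's inequality and the net property gives
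\[\|\E[Z1_{\theta\in E}]\|_2\le6\tau m\big(\omega(\Pr[\theta\in E])+\eta\big),\qquad\eta:=2\sqrt{N/n}+N^2/m.\]

\emph{Step 3: the posterior mean.} Let $Y=\E[Z\mid\theta]/(6\tau m)$. For a unit vector $v$, apply the last bound to the event $\{\ip Yv>u\}$, whose probability we call $q$:
\begin{equation}\label{eq:tail}
uq\le\E\big[\ip Yv1_{\ip Yv>u}\big]\le\omega(q)+\eta.
\end{equation}
Hence $q\le\max\{e^{1-u^2/4},2\eta/u\}$. Put $r=c_1\sqrt d$, and take $c$ so large that $\eta\le e^{-r^2/4}$. Then $q\le e^{1-u^2/4}$ for $2\le u\le r$, and this bound is trivial for $u<2$. So $Y'=Y1_{\|Y\|_2\le r}$ satisfies the hypothesis of Lemma \ref{le:tal}. By \eqref{eq:tail} with $u=r/2$,
\[\E\|Y-Y'\|_2\le2\sum_{j>d}\E\big[\ip Y{v_j}1_{\ip Y{v_j}>r/2}\big]\le2N\big(\omega(e^{1-r^2/16})+e^{-r^2/4}\big)\le1\]
for a large enough $c_1$. Therefore
\[\E\ip Z\theta=6\tau m\,\E\ip Y\theta\le6\tau m\big(\E h_\C(Y')+M\big)\le c_2\tau mG_\C,\]
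where $c_2$ does not depend on $c$. Choosing $\tau=1/(2c_2m)$ gives $\E\ip Z\theta\le G_\C/2$.

\emph{Step 4: the risk.} Let $z$ be the mean of $P_{\bar t}$. The excess risk is $L(h_\C(z)-\ip z\theta)$, which is $LM$-Lipschitz in $z$. Only the first $d$ coordinates of $t$ can be clipped, so
\[\|z-\tau Z\|_2\le\sum_{j\le d}\Big(|\tau Z_j|-\frac1{4N}\Big)_+\le N\tau^2\|Z\|_2^2.\]
The average risk is thus at least $L\tau(G_\C/2-MNd\tau)$. For large $c$ this is at least $L\tau G_\C/4$.
\end{proof}

For part (b) we need a geometric lemma. Its proof is Pisier's argument for the $K$-convexity bound \cite{Pis}.

\begin{lemma}\label{le:U}
For a symmetric body $\C$, let $U$ be the infimum of $\E h_\C(Z-X)$ over all functions $X=X(Z)$ with $\E XX^\top\preceq I/4$. Then $U=\Omega(G_\C/\log(2d))$.
\end{lemma}
\begin{proof}
Bernstein's inequality gives $|f'(0)|\le2k\max_{[-1/2,1/2]}|f|$ for polynomials $f$ of degree at most $k$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\pi$ on $[-\frac12,\frac12]$ of total variation at most $2k$ with $\int f\,d\pi=f'(0)$ for these polynomials. Define
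\[\Pi F(z)=\int\E F(tz+\sqrt{1-t^2}Z)\,d\pi(t).\]
This operator multiplies the Hermite component of degree $j$ by $\int t^jd\pi$. The multiplier is $1$ for $j=1$, is $0$ for the other $j\le k$, and has absolute value at most $k2^{-k}$ for $j>k$. Consequently, for any admissible $X$,
\[Z=\Pi(Z-X)+BZ+X',\qquad B=\E XZ^\top,\qquad\E\|X'\|_2\le k2^{-k}\sqrt d.\]
Jensen's inequality and the symmetry of $\C$ give $\E h_\C(\Pi(Z-X))\le2k\,\E h_\C(Z-X)$. Since $\|B\|_{\rm op}\le1/2$, the vector $Z/2$ has the law of $BZ$ plus an independent centered Gaussian, so $\E h_\C(BZ)\le G_\C/2$. Also $\E h_\C(X')\le Mk2^{-k}\sqrt d\le G_\C/4$ for some $k=O(\log(2d))$. The triangle inequality now gives $\E h_\C(Z-X)\ge G_\C/(8k)$.
\end{proof}

\begin{proof}[Proof of (b)]
The program defining $U$ is convex, and $X=0$ is strictly feasible. By Lagrange duality \cite[Section 8.3]{Lue}, there is $A_0\succeq0$ such that
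\[\E[h_\C(Z-X)+\ip X{A_0X}]\ge U+\tfrac14\tr A_0\quad\text{for all square integrable }X.\]
Put $A=A_0+(U/d)I$ and $f(\theta)=\frac14\ip\theta{A^{-1}\theta}$, and define
\[\Gamma(z)=\max_{\theta\in\C}\{\ip z\theta-f(\theta)\}=\min_x\{h_\C(z-x)+\ip x{Ax}\}.\]
The minimizing $x$ is unique and square integrable as a function of $Z$. Hence
\begin{equation}\label{eq:gamma}
\E\Gamma(Z)\ge\tfrac34U+\tfrac14\tr A,\qquad\text{while}\qquad\Gamma(z)\le\ip z{Az}.
\end{equation}

Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $A$, and use it as the coordinate system. Set $\tau=1/(28n\epsilon)$ and $\ell(\theta,x)=\frac L2(\tau f(\theta)-\ip x\theta)$. On $\C$ we have $\|\nabla f\|_2\le Md/U=O(d\log(2d))$ by Lemma \ref{le:U}. So the loss is $L$-Lipschitz when $c$ is large.

Let $\bar Z$ be $Z$ clipped coordinatewise at level $b=1/(d\tau)\ge c\log(2d)$. Let $\theta$ be the output on a sample from $P_{\tau\bar Z}^n$, and put $Y=\E[\bar Z\mid\theta]$. The average excess risk is
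\[\frac{L\tau}2\E\big[\Gamma(\bar Z)-\ip Y\theta+f(\theta)\big]\ge\frac{L\tau}2\big(\E\Gamma(\bar Z)-\E\Gamma(Y)\big).\]
For large $c$ we have $\E\Gamma(\bar Z)\ge\E\Gamma(Z)-Mde^{-b^2/2}\ge\E\Gamma(Z)-U/4$.

To bound $Y_j$, let $\theta'$ be the output when $\bar Z_j$ is replaced by $0$. It is independent of $\bar Z_j$. By \eqref{eq:tv},
\[\E|Y_j|=\E\big[\bar Z_j\big(\operatorname{sign}Y_j(\theta)-\operatorname{sign}Y_j(\theta')\big)\big]\le2n\epsilon\tau=1/14.\]
Also $\E Y_j^4\le3$, so H\"older's inequality gives $\E Y_j^2\le14^{-2/3}3^{1/3}\le1/4$. Thus $\E\Gamma(Y)\le\frac14\tr A$. By \eqref{eq:gamma} the risk is at least $L\tau U/4$, and Lemma \ref{le:U} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:entropy}}
\begin{proof}
The term $LM/\sqrt n$ in the lower bound was proved above. For the other term we use a packing argument, as in \cite{HT,BS}. Take $r$-separated points $\theta_1,\dots,\theta_N\in\C$ with $N=N(r)\ge2$. Set $\ell(\theta,0)=0$ and $\ell(\theta,j)=L\|\theta-\theta_j\|_2$.

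The open balls of radius $r/2$ around these points are disjoint. On the all-zero dataset one of them, say the $j$th, has output probability at most $1/N$. Put $K=\sqrt{\log N}/(2\sqrt\rho)$. By Lemma \ref{le:zcdp}(c), this ball has probability at most $N^{-1/4}\le2^{-1/4}$ on every dataset with at most $K$ nonzero records. Let $P$ give mass $q=\min\{1,K/(2n)\}$ to $j$ and the rest to $0$. By Markov's inequality, the sample has at most $K$ nonzero records with probability at least $1/2$. The risk is therefore $\Omega(Lqr)$, and the supremum over $r$ gives $\Omega(L\alpha)$.

For the upper bound, let $\C'$ be the convex hull of a maximal $2\alpha$-separated subset of $\C$. Restricting to $\C'$ costs at most $2L\alpha$. For $r\ge2\alpha$, the definition of $\alpha$ gives $\sqrt{\log N(r)}\le\alpha m/r$. Dudley's inequality \cite[Section 8.1]{Ver}, applied to the separated set, yields
\[G_{\C'}=O\Big(\int_0^M\sqrt{\log N(\max\{r,2\alpha\})}\,dr\Big)=O\big(\alpha m\log(e+M/\alpha)\big).\]
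Taking $r=M$ shows that $\alpha\ge M\min\{1,\sqrt{\log2}/m\}$. Now apply Theorem \ref{th:main} to $\C'$.
\end{proof}

\subsection{Proof of Theorem \ref{th:growth}}
\begin{proof}
Since $\|v\|_2\le M\|v\|_\C$, the growth and Lipschitz conditions imply that every point has excess risk at most $2L^2M^2/\Delta$. So we may assume $n\ge4$. Let $J=\lfloor\log_2n\rfloor-1$, and take disjoint batches of sizes $m_j=\lfloor2^{j-1-J}n\rfloor\ge2$ for $1\le j\le J$.

Start from $\theta_0=0$ and put $a=\Delta/32$. Obtain $\theta_j$ by running Algorithm \ref{alg} on batch $j$ with
\[R_j(u)=\frac a2\|u-\theta_{j-1}\|_\C^2+\frac a{2M^2}\|u-\theta_{j-1}\|_2^2+\iota_\C(u).\]
Each record is used in one run, so the procedure is $\rho$-zCDP.

Let $e_j=\E\cL(\theta_j)-\cL(\theta^*)$. The function $R_j$ is $a/M^2$-strongly convex in $\ell_2$. By the growth condition, $2\E R_j(\theta^*)\le2a\,\E\|\theta^*-\theta_{j-1}\|_\C^2\le e_{j-1}/8$. Moreover $R_j^*(y)\le\ip y{\theta_{j-1}}+h_\C(y)^2/(2a)$. Theorem \ref{th:oracle} and \eqref{eq:second} give
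\[e_j\le\frac{e_{j-1}}8+O(4^{J-j}\xi),\qquad\xi=\frac{L^2M^2}{\Delta n}+\frac{L^2G_\C^2}{\Delta n^2\rho}.\]
Unrolling the recursion, $e_J\le8^{-J}e_0+O(\xi)\sum_j2^{-(J-j)}=O(\xi)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sc}}
\begin{proof}
Let $F_S=\hL(\cdot,S)+\iota_\C$ and $\theta_S(z)=\nabla F_S^*(\sigma z)$, so that $\hat\theta=\theta_S(Z)$. The function $F_S$ is $\lambda$-strongly convex in $\ell_2$ with $\lambda=\Delta/M^2$.

\emph{Privacy.} We use the change of variables of \cite{CMS,KST}. We track the dependence between the noise and the minimizer, whose importance is stressed in \cite{RKW}. For neighbors $S,S'$ let
\[b(z)=\sigma^{-1}\big[\nabla\hL(\theta_S(z),S')-\nabla\hL(\theta_S(z),S)\big],\qquad\Xi(z)=z+b(z).\]
The optimality conditions show that $\theta_{S'}(\Xi(z))=\theta_S(z)$. Put $l=\log(2/\delta)\ge1$. We have $\|b\|_2\le\mu:=\epsilon/(5\sqrt l)$. By Lemma \ref{le:dual}, $b$ is Lipschitz with constant $\nu:=2\beta/(\lambda n)\le\epsilon/(14d)$. So $\Xi$ is injective and Lipschitz, and $|\det\nabla\Xi|\ge(1-\nu)^d\ge e^{-2d\nu}$ almost everywhere.

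Standard Gaussian and chi-square tail bounds give a set $\mathcal G$ of Gaussian measure at least $1-\delta$ on which $\ip z{b(0)}\le\mu\sqrt{2l}$ and $\|z\|_2^2\le2d+3l$. Let $z\in\mathcal G$. If $l\ge d$, then $\ip z{b(z)}\le\mu\sqrt{5l}$. If $l<d$, then $\ip z{b(z)}\le\ip z{b(0)}+\nu\|z\|_2^2\le\mu\sqrt{2l}+5d\nu$. Writing $\varphi$ for the Gaussian density, in both cases
\[\log\frac{\varphi(z)}{\varphi(\Xi(z))|\det\nabla\Xi(z)|}\le\mu\sqrt{5l}+\frac{\mu^2}2+7d\nu\le\epsilon.\]
Integrating over $\mathcal G\cap\theta_S^{-1}(E)$ and changing variables gives $\Pr[\theta_S(Z)\in E]\le e^\epsilon\Pr[\theta_{S'}(Z)\in E]+\delta$.

\emph{Utility.} Apply Lemma \ref{le:dual} with the norm $\|\cdot\|_\C$. The Hessian of $F_S^*$ exists almost everywhere and satisfies $0\le\ip v{\nabla^2F_S^*\,v}\le h_\C(v)^2/\Delta$. In other words, $\Delta\nabla^2F_S^*\in\mathcal E_\C$. Compare $\hat\theta$ with $\theta^*$ in the perturbed objective and integrate by parts:
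\[\E\hL(\hat\theta,S)-\cL(\theta^*)\le\sigma\E\ip Z{\nabla F_S^*(\sigma Z)}=\sigma^2\E\tr\nabla^2F_S^*(\sigma Z)\le\frac{\sigma^2T_\C}\Delta.\]
Lemma \ref{le:stab}, applied conditionally on $Z$, adds $2L^2/(\lambda n)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sclower}}
\begin{proof}
We use the private form of Assouad's method \cite{ASZ}. Given $A_0\in\mathcal E_\C$, let $A=\frac14A_0+\frac34\C_{\min}^2I\in\mathcal E_\C$. Let $a_1\ge\dots\ge a_d$ be its eigenvalues, and use its eigenvectors $v_1,\dots,v_d$ as coordinates. Define
\[\ell(\theta,x)=\frac\Delta2\ip\theta{A^{-1}\theta}-\frac L3\ip x\theta.\]
This loss is $\Delta$-strongly convex in $\|\cdot\|_\C$, because $\ip u{A^{-1}u}\ge\|u\|_\C^2$. Since $\|A^{-1}\|_{\rm op}\le4/(3\C_{\min}^2)$ and $\|\theta\|_2\le M/2$, it is also $\beta$-smooth and $L$-Lipschitz on $\C$.

If $x$ has mean $t$, the unconstrained population minimizer is $\theta^t=\frac L{3\Delta}At$. It lies in $\C$ whenever $L\ip t{At}^{1/2}\le3\Delta$. The conditions on $n$ ensure this in both cases below. The excess risk is then $\frac\Delta2\sum_j(\theta_j-\theta_j^t)^2/a_j$. So each coordinate with $\theta_jt_j\le0$ contributes at least $L^2a_jt_j^2/(18\Delta)$.

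For the privacy term, choose $A_0$ with $\tr A_0=T_\C$. Draw $t$ uniformly from $\{\pm\tau\}^d$, where $\tau=1/(4n\epsilon)\le1/d$, and sample from $P_t$. By \eqref{eq:tv}, flipping one sign changes the output law by at most $1/2$. Hence $\Pr[\theta_jt_j\le0]\ge1/4$ for each $j$. The risk is at least $L^2\tau^2\tr A/(72\Delta)$, and $\tr A\ge T_\C/4$.

For the statistical term, choose $A_0=uu^\top$ with $u\in\C$ and $\|u\|_2=M/2$. Then $M^2/16\le a_1\le M^2/4$. Let $x=\pm v_1$ have mean $\pm\tau_0v_1$. The two sample laws are within total variation $1/2$, so the risk is at least $L^2\tau_0^2a_1/(72\Delta)$. The larger of the two bounds proves the theorem.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:lp}}
\subsection{Proof of Theorem \ref{th:lp}}
\begin{proof}
Let $q$ be the exponent conjugate to $p$. Put $r=\kappa+1\in[2,q]$, whose conjugate is $r'=1+1/\kappa\ge p$. Either $r=q$ or $r\ge\log d$. So a subgradient with $\|g\|_q\le L$ satisfies $\|g\|_r\le eL$ and $\|g\|_2\le L_2:=eLd^{1/2-1/r}$.

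Use the norm $\|\cdot\|_{r'}$ and $R=\frac a2\|\cdot\|_{r'}^2+\iota_\C$, which is $a/\kappa$-strongly convex in this norm \cite{BCL}. We have $R^*(y)\le\|y\|_r^2/(2a)$ and $\E\|Z\|_r^2\le rd^{2/r}$. With $\xi=1/\sqrt n+\sqrt d/(n\sqrt\rho)$, Theorem \ref{th:oracle} gives
\[\E\cL(\hat\theta)-\cL(u)\le a\|u\|_p^2+O(\kappa L^2\xi^2/a).\]
Take $a=L\sqrt\kappa\,\xi/B$ and $\rho=\epsilon^2/(9\log(1/\delta))$. Privacy follows from Theorem \ref{th:priv} and Lemma \ref{le:zcdp}(b).
\end{proof}
\end{document}
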